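# Subquadratic Online Multi-Task Learning with Signed Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the relationships among $K$ tasks can be learned online in less time than it takes to write down the $K\times K$ relationship matrix. We consider $T$ synchronous rounds with convex Lipschitz losses, in which every task offers a linear base model in $\mathbb R^d$ with bounded predictions. For each $\delta\in(0,1/2)$ we give a randomized algorithm under which every task has regret $O((dT)^\delta\sqrt{T\log K})$ against its best mixture of base models, on adversarial data. A round costs $K^{2-\Omega(\delta)}\mathrm{poly}(dT)$ operations using fast matrix multiplication, and the exponent falls below $1.6$ as $\delta$ approaches $1/2$. The cost is thus truly subquadratic when $dT$ is at most a small power of $K$. The algorithm uses negative attention weights and loses a power of $d$ in the regret. Under the Orthogonal Vectors Conjecture, we prove that both features are unavoidable for subquadratic learners that choose a linear predictor before seeing the example.

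## 1 Introduction

Multi-task learning is most useful when tasks are numerous and each has little data. This is also when the relationships among tasks are most expensive to learn. Each round brings $K$ new examples, but there are $K^2$ relationships to revise.

Murugesan, Liu, Carbonell and Yang [1] identified this cost as a main obstacle in the online setting. They gave each task a probability distribution over its peers, called its attention, and updated it by exponential weights. This avoids semidefinite programming, but a round can still require $K^2$ cross-task predictions. It is natural to suspect that quadratic time is necessary, since a task may have only one useful peer and an adversary chooses which.

We show that quadratic time is not necessary, and we determine what must be given up to avoid it.

* **Algorithm.** Every task can compete with its best attention vector in hindsight, losing a factor $O((dT)^\delta)$ over exponential weights, in time $K^{2-\Omega(\delta)}\mathrm{poly}(dT)$ per round (Theorem 2). The base predictions must be bounded. No statistical, sparsity or cluster assumption is needed.
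* **Lower bounds.** Assume the Orthogonal Vectors Conjecture, which follows from the Strong Exponential Time Hypothesis (SETH). Then a subquadratic learner that commits to linear predictors cannot reduce the factor $d^\delta$ to $d^{o(1)}$. If its attention is nonnegative, it cannot even achieve regret $\mathrm{poly}(d,\log K)\,T^{0.99}$ (Theorem 4).

Consider a mail service that keeps one spam filter per user and lets each user borrow from the filters of all the others. Under the conjecture, any scheme that learns a probability distribution over peers with such a guarantee needs essentially quadratic time in the number of users. A scheme that may also subtract one filter from another does not.

### 1.1 Related Work

Cavallanti et al. [2] take the relationship matrix as given, while Saha et al. [3] and Murugesan et al. [1] learn it explicitly. The bound in [1] compares each task with a fixed linear predictor, not with the best attention. Herbster et al. [4] prove transfer guarantees when tasks share a few hypotheses.

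For our benchmark, the standard solution runs exponentiated gradient [5] once per task, with regret $O(\sqrt{T\log K})$ and cost $O(K^2d)$ per round. Inspecting $M$ random peers per task gives regret $O(\sqrt{KT\log K/M})$ against the best single peer [6]. When $T=K^{o(1)}$, this is vacuous unless $M=K^{1-o(1)}$. We know of no earlier algorithm with regret $o(T)$ against arbitrary base models and truly subquadratic cost in this regime.

The closest techniques come from offline correlation search. Valiant [7] found outlier correlations in subquadratic time by powering, signed aggregation and matrix multiplication. Karppa et al. [8] obtained exponent $2\omega/3$ for the light bulb problem, and we use their way of aggregating features. Alman [9] gave a version based on exact monomials. Chen [10], building on Rubinstein [11], showed that Boolean maximum inner product can be approximated within $(d/\log K)^{\Omega(1)}$ in subquadratic time, and conditionally no better. Our first lower bound rests on his theorem.

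These algorithms either require a gap between large and small correlations or return an approximate maximizer. Online data offer no gap, and following even an exact maximizer gives linear regret. We instead sample from the weights of the $p$-norm algorithm [12, 13], whose potential supplies a moment bound in place of the gap. The random scaling is a form of precision sampling [14], and the hashing follows sparse recovery for vectors and matrix products [15, 16].

## 2 Signed Multi-Task Attention

### 2.1 Setup

Write $[K]=\{1,\dots,K\}$, with $K\ge2$. Round $t\in[T]$ proceeds as follows.

1. Each task $j$ announces a *base model* $u_j^{(t)}\in\mathbb R^d$.
2. The learner outputs $w_k^{(t)}\in\mathbb R^d$ for each task $k$.
3. Each task $k$ reveals an example $x_k^{(t)}\in\mathbb R^d$ and a convex 1-Lipschitz loss $\ell_k^{(t)}:\mathbb R\to\mathbb R$, and pays $\ell_k^{(t)}(\langle w_k^{(t)},x_k^{(t)}\rangle)$.

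The main example is the hinge loss $a\mapsto(1-ya)_+$. The base models are arbitrary. They may be pretrained, or updated by each task on its own data. We assume throughout that

$$a_{kj}^{(t)}:=\langle u_j^{(t)},x_k^{(t)}\rangle\in[-1,1].$$

The data of round $t$ may depend on all earlier rounds, but not on the learner's coins in round $t$. We call the data *oblivious* if they are fixed in advance. The regret of task $k$ is

$$R_k=\sum_{t}\ell_k^{(t)}\big(\langle w_k^{(t)},x_k^{(t)}\rangle\big)-\min_{\|\eta\|_1\le1}\sum_t\ell_k^{(t)}\Big(\sum_j\eta_ja_{kj}^{(t)}\Big).\tag{1}$$

The benchmark includes every row-stochastic attention matrix. In particular it includes the identity, under which each task keeps its own model.

Upper bounds count operations on real numbers, including roots. Finite precision is treated after the proof of Theorem 2. Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ by a $b\times c$ matrix. We use $\mathrm{MM}(a,a,a)=a^{\omega+o(1)}$ with $\omega<2.372$ [17], and $\mathrm{MM}(a,a^{0.3},a)=a^{2+o(1)}$ [18].

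### 2.2 Motivation

Let $-r_k^{(t)}\in[-1,1]$ be a subgradient of $\ell_k^{(t)}$ at the learner's prediction. The evidence that task $k$ has gathered in favor of peer $j$ is

$$G_{kj}^{(t)}=\sum_{t'\le t}r_k^{(t')}a_{kj}^{(t')}.$$

Although $G$ has $K^2$ entries, it factors as $AB^\top$ with $D=dT$ columns. Row $k$ of $A$ concatenates the vectors $r_k^{(t')}x_k^{(t')}$, and row $j$ of $B$ concatenates the vectors $u_j^{(t')}$. If the base models never change, we sum the former vectors instead and take $D=d$.

We replace exponential weights by the $p$-norm weights

$$\eta_{kj}=\operatorname{sign}(G_{kj})\left|\frac{G_{kj}}{\Phi_k}\right|^{p-1},\qquad \Phi_k=\Big(\theta^p+\sum_j|G_{kj}|^p\Big)^{1/p},\tag{2}$$

where $\theta>0$ is a parameter. These weights are signed, and $\|\eta_k\|_1\le\Gamma:=K^{1/p}$ by Hölder's inequality. Their regret is $O(\Gamma\sqrt{pT})$.

Computing (2) would still take quadratic time. However, a small random sample of each row predicts almost as well as the whole row. After a random rescaling of the columns, drawing these samples amounts to listing the large entries of a matrix of rank at most $D$. Section 2.3 solves this batch problem, and Section 2.4 applies the solution online.

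### 2.3 Batch Formulation

We are given $H=AB^\top$ with $A,B\in\mathbb R^{K\times D}$, and want all entries with $|H_{kj}|\ge1$. We assume only that, for a real $s\ge3$, a positive even integer $q$ and some $L\ge1$,

$$\sum_j\min\{1,|H_{kj}|^{sq}\}\le L\qquad\text{for all }k.\tag{3}$$

Entries may lie arbitrarily close to the threshold. Define

$$c_{kj}=\min\{1,H_{kj}^{2q}\},\quad g=K^{1/s},\quad b=2\lceil\log_2K\rceil,\quad m=\Big\lceil\frac{24bLK}{g}\Big\rceil,\quad N=\binom{D+q/2-1}{q/2}.$$

Encode a pair $(k,j)$ by $b$ bits, half for each index.

> **Algorithm 1: Batch listing** (failure probability $\beta$)
>
> 1. For each column $j$, estimate $\bar c_j=\frac1K\sum_kc_{kj}$ from $O(g\log(K/\beta))$ random rows. Compute the whole column if the estimate exceeds $1/(2g)$.
> 2. Repeat $\lceil\log_2(2K^2/\beta)\rceil$ times:
>    * Draw independent uniform maps $f,f':[K]\to[m]$ and signs $\sigma,\sigma'\in\{\pm1\}^K$.
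>    * For each $i\in[b]$ and each cell $(v,v')\in[m]^2$, compute $Y^i_{vv'}=\sum\sigma_k\sigma'_jH_{kj}^q$. The sum is over pairs with $f(k)=v$, $f'(j)=v'$ and $i$-th bit equal to 1.
>    * For each cell, form the string whose $i$-th bit is $\mathbf 1[|Y^i_{vv'}|\ge1/2]$. If it encodes a pair, compute that entry of $H$.
> 3. Return the computed entries of magnitude at least 1.

**Lemma 1.** *Under (3), with probability at least $1-\beta$, Algorithm 1 returns exactly the entries with $|H_{kj}|\ge1$ and uses*

$$O\big(\log^2(K/\beta)\big)\cdot\Big[\mathrm{MM}(m,N^2,m)+m\,\mathrm{MM}(N,\lceil g\rceil,N)+KNq+\big(m^2+2^sLK^{3/2}\big)D\Big]\tag{4}$$

*operations.*

### 2.4 Online Formulation

Fix $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$. Let $\kappa=1$ if $\omega/(1+\delta)\le2/(1+0.3\delta)$, and $\kappa=0.3$ otherwise. For a large constant $\Lambda_0=\Lambda_0(\delta,\varepsilon)$ and a large absolute constant $C_0$, set

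$$\Lambda=\Lambda_0+\frac D{\log K},\quad s=1+\frac1{\kappa\delta},\quad q=2\Big\lceil\frac{\log K}{2s\delta\log\Lambda}\Big\rceil,\quad p=\lfloor sq\rfloor+1,$$

$$\Gamma=K^{1/p},\quad\theta=\Gamma\sqrt{pT},\quad n=\lceil C_0\Gamma T\log(KT)\rceil,\quad L=C_0n\Gamma\log K.$$

The normalizer $\Phi_k$ is itself too expensive to compute. It changes slowly, so the algorithm samples with the previous estimate $\nu_k$ and uses the new sample to refresh that estimate.

> **Algorithm 2: Online signed attention**
>
> Set $\nu_k=\theta$ for all $k$. For $t=1,\dots,T$:
>
> 1. Draw $U_1,\dots,U_K$ independently and uniformly from $(0,1)$.
> 2. Write $\gamma_{kj}=G^{(t-1)}_{kj}/\nu_k$. Run Algorithm 1 with $\beta=1/(2KT^2)$ on the factored matrix $H_{kj}=\gamma_{kj}(n/U_j)^{1/(p-1)}$.
> 3. For each listed pair put $\hat z_{kj}=\operatorname{sign}(\gamma_{kj})\max\{|\gamma_{kj}|^{p-1},1/n\}$. All other $\hat z_{kj}$ are zero.
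> 4. For each $k$ put $\hat F_k=(\theta/\nu_k)^p+\sum_j\hat z_{kj}\gamma_{kj}$ and $\hat\eta_k=\hat z_k/\hat F_k^{1-1/p}$. Then set $\nu_k\leftarrow\nu_k\hat F_k^{1/p}$.
> 5. Output $w_k^{(t)}=\sum_j\hat\eta_{kj}u_j^{(t)}$, observe the data and update the factors of $G$.

If $T<p$, the algorithm simply outputs zero. As a safeguard, it also switches permanently to zero if a round exceeds the time bound below, or if some row has $\|\hat\eta_k\|_1>2\Gamma$ or more than $L$ nonzero entries.

### 2.5 Regret Bound

Define

$$\tau(\delta)=\max\Big\{\frac32,\ \min\Big\{\frac{\omega}{1+\delta},\ \frac2{1+0.3\delta}\Big\}\Big\}<2.$$

**Theorem 2.** *Fix $\delta\in(0,1/2)$ and $\varepsilon>0$. In the setting of Section 2.1, Algorithm 2 uses $K^{\tau(\delta)+\varepsilon}(dT)^{O(1)}$ operations per round. With probability at least $1-1/(KT)$, every task $k$ satisfies*

$$R_k=O\left(\Big(2+\frac{D}{\log K}\Big)^{\delta}\sqrt{T\log K}\right).$$

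*Here $D=dT$ in general, and $D=d$ if the base models are fixed. The same bound holds for $\mathbb E R_k$. Constant factors depend only on $\delta$ and $\varepsilon$.*

**Corollary 3.** *For oblivious data, there is a learner with each of the following guarantees for every task.*

*(i) Long horizons. For any integer $1\le J\le T$, the expected regret is $O\big(T(2+dJ/\log K)^\delta\sqrt{(\log K)/J}\big)$. The total cost of all $T$ rounds is $(K^{\tau(\delta)+\varepsilon}+KT)(dJ\log K)^{O(1)}$.*

*(ii) Changing relationships. On every interval $I\subseteq[T]$, the expected regret against the best attention for $I$ is $O\big((dT)^\delta\sqrt{|I|\log(KT)}\big)$. The cost per round is as in Theorem 2.*

*(iii) High dimension. If all base models and examples have Euclidean norm at most 1, the expected regret is $O(T^{1/2+\delta}\sqrt{\log K})$. The cost per round is $(K^{\tau(\delta/3)+\varepsilon}+K^{1+\varepsilon}d)T^{O(1)}$.*

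All proofs appear in the supplementary material. We note three consequences.

1. For any fixed $\delta>0$ and $dT=K^{o(1)}$, a factor $(dT)^\delta$ in regret saves a *power of $K$* in time. Subsampling peers at the same loss in regret saves only $(dT)^{2\delta}$.
2. By part (i), average regret $\alpha$ needs only $J=(d/\alpha)^{O(1)}\log K$ revisions of the attention matrix, where the exponent depends on $\delta$. For constant $d$ and $\alpha$ and $\delta=0.49$, the amortized cost per round is $K\,\mathrm{polylog}\,K$ once $T\ge K^{0.6}$.
3. Table 1 lists the exponents for $\omega<2.372$. A recent preprint reports $\omega\le9/4$ [19], which would give $\tau(\delta)\to3/2$ as $\delta\to1/2$.

Table 1: Cost per round, omitting factors polynomial in $dT$, and order of the per-task regret.

| Method | Cost | Regret |
|---|---|---|
| Exponentiated gradient [5] | $K^2$ | $\sqrt{T\log K}$ |
| $M$ sampled peers [6] (against the best single peer) | $KM$ | $\sqrt{K/M}\,\sqrt{T\log K}$ |
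| Theorem 2, $\delta=0.1$ | $K^{1.95}$ | $(dT)^{0.1}\sqrt{T\log K}$ |
| Theorem 2, $\delta=1/3$ | $K^{1.78}$ | $(dT)^{1/3}\sqrt{T\log K}$ |
| Theorem 2, $\delta=0.49$ | $K^{1.6}$ | $(dT)^{0.49}\sqrt{T\log K}$ |

## 3 Lower Bounds

In this section the loss is the hinge loss and learners run on a randomized word RAM. A learner *guarantees regret $R$* if, on all oblivious data, every task has expected regret at most $R$ against the best single base model. This asks less than Theorem 2 provides.

### 3.1 Worst-Case Setting

The Orthogonal Vectors Conjecture (OVC) states that for each $\varepsilon>0$ there is a $c_0$ such that no algorithm decides in time $O(K^{2-\varepsilon})$ whether two sets of $K$ vectors in $\{0,1\}^{c_0\log K}$ contain an orthogonal pair. We assume it for randomized algorithms. This version follows from randomized SETH [20].

**Theorem 4.** *Assume OVC. Fix $\varepsilon,C>0$ and $c\in(0,1)$. Consider a learner for the protocol of Section 2.1 that takes time $K^{2-\varepsilon}(dT)^{O(1)}$ per round.*

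*(a) It cannot guarantee regret $\varphi(d)\,T^{1-c}\log^CK$ for any $1\le\varphi(d)\le d^{o(1)}$ computable in time $\mathrm{poly}(d)$.*

*(b) If its outputs are always nonnegative combinations of the base models, it cannot guarantee regret $d^C\,T^{1-c}\log^CK$.*

*Both statements hold even when the base models are fixed.*

For fixed base models, Theorems 2 and 4 give a dichotomy under OVC. Regret $O(d^\delta\sqrt{T\log K})$ is attainable in time $K^{2-\Omega(1)}\mathrm{poly}(dT)$ for every constant $\delta>0$, and is not attainable with $\delta=o(1)$. Part (b) shows that negative weights are necessary even if the rows need not sum to one.

### 3.2 Average-Case Setting

Theorem 4(a) uses the fact that the learner commits to a linear predictor, and it does not address the factor $T^\delta$. When $d=1$ and all examples equal 1, the learner sees every base prediction before acting, so the commitment is no restriction. For this case we give two reductions.

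In the *light bulb problem* we receive two lists of $K$ uniform strings in $\{\pm1\}^T$. The strings are independent, except for one pair whose coordinates agree independently with probability $(1+\rho)/2$. The goal is to find that pair.

**Proposition 5.** *Suppose a learner for $d=1$ takes time $K^\xi T^{O(1)}$ per round, with $\xi\ge1$. Let $\rho\in(0,1)$ be any constant.*

*(a) If it guarantees regret $T^{1-c}\log^CK$ for constants $c,C>0$, then the light bulb problem with a suitable $T=\mathrm{polylog}\,K$ can be solved in time $K^{\xi+o(1)}$.*

*(b) If it guarantees regret $C\sqrt{T\log K}$, then $C'l/\rho^2$ random parity equations in $l$ unknowns, each correct with probability $(1+\rho)/2$, can be distinguished from equations with random right-hand sides in time $2^{\xi l/2}\mathrm{poly}(l)$. Here $C'$ depends only on $C$.*

By (a), an exponent below $2\omega/3$ would improve on the light bulb algorithms of [8, 9]. Ours tends to $\max\{3/2,2\omega/3\}$. By (b), removing the factor $T^\delta$ in subquadratic time would give an exponential speedup for decoding random linear codes at a fixed fraction of capacity, with a saving that does not vanish as $\rho\to0$. We know of no such decoder.

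## 4 Conclusion

With many tasks and few examples per task, every task can compete with its best mixture of peers in truly subquadratic total time per round. Under OVC, linear learners must pay for this with signed attention and a small power of the dimension. The speedup is asymptotic and relies on fast matrix multiplication, and we make no empirical claim. The exact trade-off between $\delta$ and the time exponent remains open, as does the case where tasks arrive one at a time.

---

# Supplementary Material

## Theoretical Proofs

### Proof of Lemma 1

Condition (3) says that $\sum_jc_{kj}^{s/2}\le L$. By Hölder's inequality,

$$\sum_jc_{kj}\le L^{2/s}K^{1-2/s}\le LK/g^2\qquad\text{for all }k.\tag{5}$$

**Crowded columns.** By Chernoff bounds, with probability at least $1-\beta/2$, Step 1 computes every column with $\bar c_j>1/g$ and no column with $\bar c_j\le1/(4g)$. Jensen's inequality gives

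$$\sum_j\bar c_j^{\,s/2}\le\frac1K\sum_{k,j}c_{kj}^{s/2}\le L.$$

Hence at most $L(4g)^{s/2}=2^sL\sqrt K$ columns are computed, at cost $O(KD)$ each. The estimates cost $O(KgD\log(K/\beta))$, and $Kg\le K^{3/2}$.

**Other columns.** Fix a pair $(k,j)$ with $|H_{kj}|\ge1$ and $\bar c_j\le1/g$, and consider one repetition of Step 2. Let $W$ be the sum of $c_{k'j'}$ over all other pairs in the cell of $(k,j)$. A pair in the same row or column lands in that cell with probability $1/m$. Any other pair does so with probability $1/m^2$. By (5) and the choice of $m$,

$$\mathbb EW\le\frac{LK/g^2+K/g}{m}+\frac{LK^2}{g^2m^2}\le\frac1{8b}.$$

Condition on $f$ and $f'$. If $W<1$, every other pair in the cell has $c_{k'j'}=H_{k'j'}^{2q}$. The products $\sigma_{k'}\sigma'_{j'}$ are orthonormal, so the contribution of these pairs to each $Y^i$ has second moment at most $W$. By Chebyshev's inequality, all $b$ contributions have magnitude below $1/2$, except with probability $4bW$. This bound is trivially valid when $W\ge1$ as well.

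The pair $(k,j)$ contributes a term of magnitude at least 1 to $Y^i$ when its $i$-th bit is 1, and nothing otherwise. It is therefore decoded with probability at least $1-4b\,\mathbb EW\ge1/2$. A union bound over the at most $K^2$ pairs shows that the repetitions find all of them, except with probability $\beta/2$. Every returned entry has been computed exactly, so there are no false positives.

**Cost of Step 2.** By the multinomial theorem, $\langle A_k,B_j\rangle^{q/2}=\langle\psi_k,\psi'_j\rangle$. Here $\psi_k,\psi'_j\in\mathbb R^N$ list the monomials of degree $q/2$ in $A_k$ and $B_j$, with the multinomial coefficients placed in $\psi_k$. Computing all these vectors costs $O(KNq)$. It follows that

$$H_{kj}^q=\langle\psi_k\psi_k^\top,\psi'_j\psi_j'^\top\rangle.$$

Each bit of a pair depends on only one index, so the restriction to bit $i$ amounts to setting some signs to zero. With this convention,

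$$Y^i_{vv'}=\Big\langle\sum_{f(k)=v}\sigma_k\psi_k\psi_k^\top,\ \sum_{f'(j)=v'}\sigma'_j\psi'_j\psi_j'^\top\Big\rangle.$$

Split the sets $f^{-1}(v)$ into at most $m+K/g\le2m$ pieces of size at most $\lceil g\rceil$. The sum over a piece is the product of an $N\times\lceil g\rceil$ and a $\lceil g\rceil\times N$ matrix. Treat $f'$ in the same way. One further product, of cost $\mathrm{MM}(m,N^2,m)$, gives all of $Y^i$. Checking the candidates costs $O(m^2D)$. Summing over bits and repetitions gives (4). $\square$

### Proof of Theorem 2

Since $p\ge sq\ge\log K/(\delta\log\Lambda)$, we have $\Gamma\le\Lambda^\delta$. Also $7\le p=O(\log K)$. It suffices to show $R_k\le2\Gamma\sqrt{pT}$. If $T<p$, predicting zero has regret at most $T\le\sqrt{pT}$. We therefore assume $T\ge p$, which gives $\theta\ge p\Gamma$.

Fix a task and drop its index. Let $\Phi_t$ be the potential in (2) evaluated at $G^{(t)}$. Let $\eta^{(t)}$ be the weights in (2) evaluated at $G^{(t-1)}$. We maintain the following invariant at the start of round $t$:

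$$F:=(\Phi_{t-1}/\nu)^p\in[1/6,6].\tag{6}$$

It holds at $t=1$, where $F=1$. Condition on a history in which (6) holds for all tasks, and on the data of round $t$.

**Step 1: the listing condition holds.** Put $z_j=\operatorname{sign}(\gamma_j)|\gamma_j|^{p-1}$. By (6), $\sum_j|\gamma_j|^p\le6$. Thus $\|\gamma\|_\infty\le2$, and $\|z\|_1\le6\Gamma$ by Hölder's inequality. Since $p-1\le sq$,

$$\min\{1,|H_j|^{sq}\}\le\min\{1,|H_j|^{p-1}\}=\min\{1,n|z_j|/U_j\}.$$

The right-hand sides are independent across $j$ and lie in $[0,1]$. Splitting at $U_j=1/K$ shows that each has mean at most $1/K+n|z_j|\log K$. Their sum has mean at most $1+6n\Gamma\log K\le L/6$. By a Chernoff bound, the sum exceeds $L$ with probability at most $2^{-L}$. So (3) holds for all rows, except with probability $K2^{-L}$.

**Step 2: the sample is accurate.** We have $|H_j|\ge1$ exactly when $U_j\le n|z_j|$. A correct list therefore gives

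$$\hat z_j=\operatorname{sign}(z_j)\max\{|z_j|,1/n\}\,\mathbf 1[U_j\le n|z_j|].$$

The variables defined by this formula are independent and satisfy

$$\mathbb E\hat z_j=z_j,\qquad|\hat z_j-z_j|\le1/n,\qquad\operatorname{Var}\hat z_j\le|z_j|/n.$$

Let $\zeta=1/(24\sqrt T)$. For any fixed $v\in[-2,2]^K$, Bernstein's inequality gives

$$\Pr\big[|\langle\hat z-z,v\rangle|>\zeta\big]\le2\exp\big(-n\zeta^2/(50\Gamma)\big).\tag{7}$$

Apply this with $v=\gamma$, $v=a^{(t)}$ and $v=\operatorname{sign}(z)$. None of these depends on $U$. Call the round *good* if (3) holds, Algorithm 1 succeeds, and these three deviations are at most $\zeta$ for every task. For large $C_0$, the round is good with probability at least $1-1/(KT^2)$.

**Step 3: the invariant is preserved.** We have $F=(\theta/\nu)^p+\langle z,\gamma\rangle$. In a good round, therefore, $|\hat F-F|\le\zeta$. This gives $\hat F\ge1/8$ and $|F/\hat F-1|\le8\zeta\le1/3$. The updated value $\nu'$ satisfies

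$$(\Phi_{t-1}/\nu')^p=F/\hat F\in[2/3,4/3].$$

By the triangle inequality, $|\Phi_t-\Phi_{t-1}|\le\|a^{(t)}\|_p\le\Gamma\le\theta/p$. Both potentials are at least $\theta$, so $(\Phi_t/\Phi_{t-1})^p\in[1/e,e]$. Hence (6) holds in the next round. By induction, all rounds are good with probability at least $1-1/(KT)$.

Since $\eta=z/F^{1-1/p}$,

$$\hat\eta-\eta=\frac{\hat z-z}{\hat F^{1-1/p}}+\Big((F/\hat F)^{1-1/p}-1\Big)\eta.$$

For $v=a^{(t)}$ and $v=\operatorname{sign}(z)$, it follows that in a good round

$$|\langle\hat\eta-\eta,v\rangle|\le8\zeta+8\zeta\Gamma\le\Gamma/\sqrt T.\tag{8}$$

The second choice of $v$ shows that $\|\hat\eta\|_1\le2\Gamma$. Condition (3) shows that $\hat\eta$ has at most $L$ nonzero entries. Together with Step 5, this means that the safeguard is never triggered in good rounds.

**Step 4: regret.** For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ [12, 13]. Apply this to the vector $(\theta,G^{(t-1)})$ with increment $(0,r^{(t)}a^{(t)})$:

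$$\Phi_t^2\le\Phi_{t-1}^2+2\Phi_{t-1}r^{(t)}\langle\eta^{(t)},a^{(t)}\rangle+(p-1)\Gamma^2.$$

Using $\sqrt{x^2+y}\le x+y/(2x)$ and $\Phi_{t-1}\ge\theta$, and summing over $t$, we obtain

$$\Phi_T\le\theta+\sum_tr^{(t)}\langle\eta^{(t)},a^{(t)}\rangle+\frac{pT\Gamma^2}{2\theta}.$$

For any $\|\eta^*\|_1\le1$ we have $\langle\eta^*,G^{(T)}\rangle\le\Phi_T$. By convexity and (8), the regret against $\eta^*$ is at most

$$\sum_tr^{(t)}\langle\eta^*-\hat\eta^{(t)},a^{(t)}\rangle\le\theta+\frac{pT\Gamma^2}{2\theta}+\Gamma\sqrt T\le2\Gamma\sqrt{pT}.$$

The safeguard ensures $R_k\le3\Gamma T$ in all cases. The bound in expectation follows.

**Step 5: running time.** Let

$$\mu=K/g=K^{1/(1+\kappa\delta)},\qquad h=q/2,\qquad h_0=\frac{\log K}{2s\delta\log\Lambda}.$$

Then $g=\mu^{\kappa\delta}$, $\Lambda^{2h_0}=\mu^\kappa$ and $h_0\le h\le h_0+1$. Moreover $D/h\le2s\delta\Lambda\log\Lambda$. For large $\Lambda_0$ this implies $e(1+D/h)\le\Lambda^{1+\varepsilon}$, so

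$$N^2\le\big(e(1+D/h)\big)^{2h}\le\mu^{\kappa(1+\varepsilon)}\Lambda^4.$$

Ignore factors $K^{O(\varepsilon)}(dT)^{O(1)}$, which include $L$, $D$ and all logarithms. Then $m\le\mu$ and $N^2\le\mu^\kappa$, and we can bound the terms of (4).

* If $\kappa=1$, the first term is $\mu^\omega$. Since $g\le\sqrt\mu$, tiling by $g\times g$ blocks bounds the second term by $\mu\cdot(\mu/g^2)g^\omega\le\mu^\omega$. Also $KN\le\mu^{3/2+\delta}\le\mu^2$.
* If $\kappa=0.3$, the first term is $\mu^2$. Ordinary multiplication bounds the second and third terms by $K\mu^{0.3}\le K^{1.3}$.

In both cases the last term is $\mu^2+K^{3/2}$. Steps 3–5 of Algorithm 2 cost $O(KLd)$. The total is $K^{\tau(\delta)+O(\varepsilon)}(dT)^{O(1)}$, and rescaling $\varepsilon$ finishes the proof. $\square$

**Finite precision.** For the hinge loss and dyadic inputs with $O(\log(KdT))$ bits, the same bounds hold on a word RAM. Generate the bits of $U_j$ on demand. Round each column scale upward by a factor of at most $1+1/p$, which multiplies $L$ by at most $e$, and filter the resulting list with the exact test $U_j\le n|z_{kj}|$. Round $\theta$, $1/\nu_k$ and the output weights to relative error $(KT)^{-O(1)}$. The slack in (6) and (8) absorbs these errors. Algorithm 1 then runs exactly on rationals with $\mathrm{polylog}(KdT)$ bits.

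### Proof of Corollary 3

We use the fact that the attention matrix of Algorithm 2 depends only on earlier rounds and on its coins.

(i) Split the rounds into $J$ blocks of length $\lceil T/J\rceil$, padding with rounds of zero loss. Run Algorithm 2 with horizon $J$, and feed it one uniformly random round from each block. Use its $i$-th attention matrix throughout block $i$.

This matrix is independent of the round sampled from block $i$. Against any fixed $\eta^*$, the expected regret is therefore $\lceil T/J\rceil$ times the expected regret on the sampled rounds. For oblivious data the minimizer in (1) is fixed, so Theorem 2 gives the bound. There are $J$ revisions of the matrix, and applying it costs $O(KLd)$ per round.

(ii) Run a fresh copy of Algorithm 2 on each interval $Q=[i2^l,(i+1)2^l-1]$, with $i\ge1$ and $l\ge0$. At any time $O(\log T)$ copies are active. Each task averages their outputs using the meta-algorithm of [21]. For convex losses in $[0,1]$, that algorithm has regret $O(\sqrt{|Q|\log(2T)})$ during $Q$ against the copy assigned to $Q$.

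All predictions lie in $[-2\Lambda^\delta,2\Lambda^\delta]$, so rescaling the losses costs a factor $4\Lambda^\delta$. Every interval $I$ is a disjoint union of such intervals $Q$, with at most two of each length. Adding the bounds of the copies and of the meta-algorithm gives a geometric sum of the stated order.

(iii) Draw a Johnson–Lindenstrauss matrix $\Pi$ with $O(T\log(KT))$ rows. With probability at least $1-1/(KT)$, it preserves all $K^2T$ inner products $a_{kj}^{(t)}$ to within $1/\sqrt T$. Run Algorithm 2 with parameter $\delta/3$ on base models $\Pi u/2$, examples $\Pi x$ and losses $a\mapsto\ell(2a)/2$. Apply its attention matrices to the original base models.

On this event, the true regret is at most twice the simulated regret plus $(2\Gamma+1)\sqrt T$. Otherwise it is at most $3\Gamma T$. Now $\Lambda=O(T^3)$, so $\Gamma=O(T^\delta)$, which gives the regret bound. Projecting and forming the outputs costs $Kd(T\log K)^{O(1)}$ per round. $\square$

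### Proof of Theorem 4

**(a)** We use the following result [10, Theorem 1.5]. Suppose that $d/\log K\to\infty$, $d=K^{o(1)}$ and $2\le\lambda\le(d/\log K)^{o(1)}$. Given $v_1,\dots,v_K,v'_1,\dots,v'_K\in\{0,1\}^d$, let $M=\max_{k,j}\langle v_k,v'_j\rangle$. Under OVC, no algorithm outputs a number in $[M,\lambda M]$ in time $K^{2-\Omega(1)}$. The result is a reduction from orthogonal vectors, so it applies to randomized algorithms under randomized OVC.

Suppose a learner has the stated guarantee. Take

$$d=2^{\lceil\sqrt{\log K}\rceil},\qquad T=\big\lceil(4\varphi(d)\log^CK)^{1/c}\big\rceil.$$

Then its regret is at most $T/4$. Let $\lambda$ be the power of two in $[32T,64T)$, so that $\lambda=(d/\log K)^{o(1)}$. Whether $M=0$ can be checked in linear time, so assume $M\ge1$.

For a power of two $V$, consider the data in which every round has $u_j=v'_j$, $x_k=v_k/V$ and label $+1$. These data are admissible when $V\ge M$. Let $P_k(V)$ be the expected average of the predictions for task $k$, after clipping each prediction to $[0,1]$.

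*Case $M\le V<2M$.* For a maximizing pair $(k,j)$, base model $j$ has total loss at most $T/2$ on task $k$. The learner's expected loss on that task is then at most $3T/4$. A clipped prediction is at least one minus the hinge loss, so $P_k(V)\ge1/4$.

*Case $V\ge\lambda M$.* Fix any $k$ and $t$. Change the single example $x_k^{(t)}$ to $-\lambda x_k$. The modified data are still admissible and oblivious. The distribution of $w_k^{(t)}$ is unchanged, because it is chosen before that example is seen. On the modified data, the learner's total loss on task $k$ is at least $\lambda\langle w_k^{(t)},x_k\rangle_+$, while every base model has loss at most $2T$. The guarantee yields

$$\lambda\,\mathbb E\langle w_k^{(t)},x_k\rangle_+\le2T+T/4.$$

Hence $P_k(V)\le1/8$ for every $k$.

Now try $V=d,d/2,d/4,\dots$ in turn. For each value, estimate all $P_k(V)$ to within $1/20$ from $O(\log K)$ independent runs. Stop as soon as some estimate exceeds $3/16$. By the two cases, with high probability the procedure stops at a value $V\in[M,\lambda M]$, having used only admissible data. Its running time is $K^{2-\Omega(1)}$, contradicting the cited result.

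**(b)** Take an orthogonal vectors instance $v_k,v'_j\in\{0,1\}^{d_0}$ with $d_0=c_0\log K$. Let $V$ be the power of two in $[2d_0,4d_0)$. In every round use

$$u_j=(-2v'_j,1)/V,\qquad x_k=(v_k,1),\qquad y_k=+1.$$

Then $a_{kj}=(1-2\langle v_k,v'_j\rangle)/V\in[-1,1]$. This equals $1/V$ for an orthogonal pair and is negative otherwise. Choose $T=\mathrm{polylog}\,K$ so that the guaranteed regret is at most $T/(2V)$.

If there is no orthogonal pair, a nonnegative combination never makes a positive prediction. If there is one, some task has expected loss at most $T-T/(2V)$. That task has loss at least $T$ unless one of its predictions is positive. A positive prediction therefore occurs with probability at least $1/(2V)$.

Thus $O(V)$ runs decide the instance in time $(K^{2-\varepsilon}+K)\,\mathrm{polylog}\,K$. This holds for every $c_0$, contradicting OVC. $\square$

### Proof of Proposition 5

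Let all examples equal 1, and let base models and labels lie in $\{\pm1\}$. Choose $T$ so that the guaranteed regret is at most $\rho T/4$ and $\rho^2T\ge64\log K$. Let $S_k$ be the sum over $t$ of $y_k^{(t)}w_k^{(t)}$, with each term clipped to $[-1,1]$. Flag task $k$ if $S_k\ge\rho T/4$.

Suppose each label of task $k$ is a fair coin, independent of earlier rounds and of the current base models. By Azuma's inequality, $k$ is flagged with probability at most $e^{-\rho^2T/32}\le K^{-2}$.

Suppose instead that the labels of $k$ agree with some base model independently with probability $(1+\rho)/2$. By Hoeffding's inequality, their empirical correlation is at least $3\rho/4$, except with probability $K^{-2}$. On such data, the regret guarantee gives $\mathbb ES_k\ge\rho T/2$. Since $S_k\le T$, task $k$ is flagged with probability at least $\rho/4$. For large $K$, therefore, $O(1/\rho)$ runs on the same data flag this task, and no task of the first kind, with probability at least $2/3$.

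(a) Use one list as the labels and the other as the base models. The required $T$ is polylogarithmic in $K$. The flagged task identifies one string of the correlated pair, and a scan of the other list finds its partner.

(b) Assume $l$ is even, adding a dummy unknown if necessary. Index the tasks by $\{0,1\}^{l/2}$. Write the $t$-th equation as a coefficient vector $(e_t,e'_t)$, split into halves, with right-hand side $y_t\in\{\pm1\}$. Put

$$u_j^{(t)}=(-1)^{\langle e'_t,j\rangle},\qquad y_k^{(t)}=y_t(-1)^{\langle e_t,k\rangle}.$$

If the right-hand sides are random, every task is of the first kind. If the secret is $(k^*,j^*)$, task $k^*$ is of the second kind. The conditions on $T$ hold for $T=C'l/\rho^2$, and $K^\xi=2^{\xi l/2}$. $\square$

## Relationship to Data Sharing and Softmax Attention

The algorithm of [1] applies attention to the peers' examples, whereas (1) applies it to their models. The two are closely related. If the attention in [1] is frozen, and each example is tested against the independently trained model of its own task, the update produces $w_k=\sum_j\eta_{kj}u_j$, where $u_j$ is that model. We do not analyze the coupled recursion of [1] itself.

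Algorithm 2 also makes no attempt to approximate softmax attention, which is SETH-hard to compute to high accuracy in subquadratic time when the scores are large [22]. It computes different weights and keeps only the regret guarantee, up to the factor in Theorem 2. Theorem 4(b) shows that, under OVC, no nonnegative rule can do the same in truly subquadratic time.
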